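# Exact Optimal Mixed Strategy for Symmetric Zero-Sum Linear-Quadratic Differential Games with One Saturated Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum linear-quadratic differential games (ZSLQDGs) in which the players randomize at sampling instants, under state-dependent bounds on the second moments of their controls. When a bound saturates, the value is in general not quadratic, and the existing synthesis requires a state grid. We solve the game exactly under three hypotheses: a symmetry group of the data has an orbit that spans the state space, the cost satisfies a convexity condition, and the minimizer's bound does not bind. The value is given by a Riccati recursion optimized over one multiplier per sampling interval. A saddle point is obtained from a semidefinite program of polynomial size and an explicit finite lottery. The symmetry hypothesis covers isotropic pursuit-evasion of planar double integrators and Laplacian networks of any size. It is also sharp: every group action without a spanning orbit admits a game for which the formula fails. Under uniform convexity conditions, we identify the limit of the value as the commitment delay vanishes. An example shows that optimal randomization can survive this limit as a random telegraph signal.

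## I. Introduction

The need to randomize on certain singular surfaces of a differential game was already noted by Isaacs [3]. A commitment delay gives such randomization a precise meaning: each player draws an action at a sampling instant and holds it until the next one.

Xu, Xi and He [1] formulate ZSLQDGs in this way, with the conditional second moment of Player $i$'s control bounded by $\gamma_i^2|x|^2$. They pose the analytic determination of optimal mixed strategies as an open problem. From a moment-matching surrogate, they derive a generalized Riccati differential equation (GRDE) and Gaussian strategies with an $\mathcal O(\bar\pi^{1/2})$ error bound, where $\bar\pi$ is the largest delay. Their formulas require both capacities $\gamma_i$ to be large.

### A. Motivations

For small delays, the capacity condition of [1] excludes randomization. Under that condition, the closed-form strategy has nonzero variance only if $\gamma_2\bar\pi\|B_2\|\ge1$, where $B_2$ is the maximizer's input matrix (Remark 1). To understand mixed strategies under fast sampling, one must therefore solve the *saturated* game. There, [1] resorts to a numerical Hamilton–Jacobi–Isaacs (HJI) solver. We ask when the saturated game still has an exact Riccati solution, and which distributions are then optimal.

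### B. Challenges

Attaching a multiplier to each energy bound gives a Riccati upper bound on the value. This relaxation enforces the bounds only on average, whereas the game enforces them after every history. Randomization moves the state, and so changes all later budgets and the multipliers appropriate to them. Matching the mean and covariance of the relaxed solution does not control this effect.

We overcome this by constructing a lottery with the required moments whose outcomes all have the same optimal future multipliers. The lottery must also deter every deviation of the opponent, including at states where the value is not differentiable. For this reason we randomize the costate.

### C. Contributions

Call a group action *cyclic* if one of its orbits spans the space. The main results are as follows.

- **Exact saddle point.** Suppose that a symmetry group acts cyclically on the state space, that the cost satisfies a convexity condition (Assumption 1), and that $\gamma_1$ exceeds a finite threshold. Then the optimized Riccati bound is the value, and we construct optimal strategies (Theorem 1). No lower bound on $\gamma_2$ is required.
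- **Sharp characterization.** Every non-cyclic action admits a time-invariant game that satisfies the other hypotheses and whose value is strictly below the Riccati bound (Theorem 2). Thus cyclic actions are exactly the symmetries that guarantee the formula.
- **Vanishing delay and stabilization.** For cyclic actions, under uniform convexity conditions, the values converge to the GRDE of [1] optimized over its multiplier (Theorem 3). For cyclic actions we also show that nonlinear or randomized control stabilizes against no larger capacity than linear $H_\infty$ control does (Corollary 1).

Games in which both bounds bind, or in which Assumption 1 fails, are not solved here.

**Table I. Comparison of formulations and solutions**

| | Bound on Player 2 | Main hypotheses | Player 2's strategy | Result |
|---|---|---|---|---|
| This work | state-dependent, second moment | cyclic symmetry, convexity, large $\gamma_1$ | finite lottery | exact saddle point |
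| [1], analytic mode | same | large $\gamma_1$ and $\gamma_2$ | Gaussian | $\mathcal O(\bar\pi^{1/2})$ bounds |
| [1], fallback mode | same | state grid | Gaussian | numerical HJI solution |

### D. Related Works

Mixed values under vanishing delay are studied in [4], [5], and a surrogate method for nonlinear games is given in [2]. Explicit optimal mixed strategies are rare. Kumar [6] solved an aiming and evasion game. Başar [7] obtained a discretely distributed worst-case disturbance for a linear-quadratic game with a single bound on total energy.

The closest recursion to ours is that of Mannini and Rawlings [8]. They optimize a Riccati recursion over stagewise multipliers, for a sequential pure-strategy game with constant bounds and a range condition on the input matrices. Our semidefinite form uses the standard elimination of the feedback gain [9]. We claim neither device as new. The contribution is the matching mixed strategy and the characterization of the symmetries that guarantee it.

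For integral quadratic constraints, nonlinear control stabilizes no more than linear control does [10]. For pointwise time-varying uncertainty it can do better [11].

It is known that relaxations can become exact when enough copies of a system are present. Examples are the lifting of the structured singular value [12] and quadratic matrix programming [13]. After a quadratic shift, our value functions have the form of conjugate variational Gram functions [14]. Group averaging of semidefinite programs is developed in [15]. Lemma 2 combines finite-dimensional versions of two facts from operator algebra, the Radon–Nikodym theorem for positive functionals and the Russo–Dye theorem [16].

**Organization.** Section II formulates the game. Section III derives the Riccati bound and its convex form. Section IV constructs the optimal strategies and states the main theorems. Section V treats two examples, and Section VI concludes. Complete proofs are in the appendices.

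**Notation.** The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We write $|x|_P^2=x^\top Px$ for any symmetric $P$. For $Y\succeq0$, let
$$\phi(x,Y)=\sup_p\,\big(2p^\top x-p^\top Yp\big).$$
This function is jointly convex and lower semicontinuous. It equals $x^\top Y^{-1}x$ when $Y\succ0$.

## II. Problem Formulation

This section recalls the model of [1] and introduces the two structural hypotheses.

### A. Dynamics and Cost

The state is $x\in\mathbb R^d$. Player 1 chooses $u\in\mathbb R^{d_1}$ to minimize $J$, and Player 2 chooses $v\in\mathbb R^{d_2}$ to maximize it:
$$
\begin{aligned}
\dot x&=Ax+B_1u+B_2v,\qquad x(t_0)=x_0,\\
J&=\mathbb E\Big[\int_{t_0}^T\big(|x|_Q^2+|u|_{R_1}^2-|v|_{R_2}^2\big)dt+|x(T)|_{Q_T}^2\Big].
\end{aligned}\tag{1}
$$
Here $R_1\succ0$, $R_2\succeq0$, and $Q,Q_T$ are symmetric.

A commitment pattern is a partition $\pi=\{t_0<\dots<t_N=T\}$. Put $\delta_k=t_{k+1}-t_k$ and $\bar\pi=\max_k\delta_k$. The controls take constant values $u_k,v_k$ on $[t_k,t_{k+1})$. With $x_k=x(t_k)$ and $z_k=(x_k,u_k,v_k)$, exact integration gives $x_{k+1}=F_kz_k$. The running cost of the interval is a quadratic form $|z_k|_{L_k}^2$.

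### B. Admissible Mixed Strategy

**Definition 1 (Admissible mixed strategy).** A strategy is a sequence of Borel kernels that draw a player's action from the current state. The two players draw independently. Strategies $\alpha$ and $\beta$ of Players 1 and 2 are admissible if, at every state,
$$\mathbb E[|u_k|^2\mid x_k]\le\gamma_1^2|x_k|^2,\qquad \mathbb E[|v_k|^2\mid x_k]\le\gamma_2^2|x_k|^2,\tag{2}$$
where $\gamma_1,\gamma_2>0$.

History-dependent strategies are defined in the same way, with (2) conditioned on the history.

### C. Symmetry and Convexity

Let a compact group $G$ act orthogonally on $\mathbb R^d$, $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, and hence on their direct sums. A linear map between such spaces is *equivariant* if it commutes with the action. For a square matrix $X$, let
$$\langle X\rangle=\int_G gXg^\top dg ,$$
where $dg$ is the Haar probability measure. This is the orthogonal projection onto the equivariant matrices. In particular, $\operatorname{tr}(PX)=\operatorname{tr}(P\langle X\rangle)$ for equivariant $P$.

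**Definition 2 (Cyclic symmetry).** The game is *$G$-symmetric* if $A,B_1,B_2,Q,Q_T,R_1,R_2$ are equivariant. The action is *cyclic* if the orbit of some $e\in\mathbb R^d$ spans $\mathbb R^d$.

The orbit of $e$ spans exactly when $\langle ee^\top\rangle\succ0$. Replacing $e$ by $\langle ee^\top\rangle^{-1/2}e$, we may then assume $\langle ee^\top\rangle=I$. The following games have cyclic symmetry.

1. *Isotropic motion.* The state consists of $m\le n$ vectors in $\mathbb R^n$, and all matrices have the form $X\otimes I_n$. Take $G=O(n)$ and let $e$ consist of $m$ independent vectors. This includes double integrators in the plane and third-order models in space.
2. *Undirected networks.* All matrices are sums of terms $\mathsf L^i\otimes X_i\otimes I_n$, where $\mathsf L$ is a fixed symmetric matrix, such as a graph Laplacian, and each node has order $m\le n$. A separate copy of $O(n)$ acts on each eigenmode of $\mathsf L$.
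3. *Transitive networks.* The nodes are scalar, and the data are invariant under a transitive permutation group. Any coordinate vector serves as $e$.

**Assumption 1 (Convexity).** There are numbers $\rho_k>0$ and symmetric matrices $S_0,\dots,S_N$, with $S_N\prec Q_T$, such that each form
$$m_k(z)=|z|_{L_k}^2+|F_kz|_{S_{k+1}}^2-|x|_{S_k}^2+\rho_k\big(|v|^2-\gamma_2^2|x|^2\big)\tag{3}$$
is positive definite in $z=(x,u,v)$.

This is a linear matrix inequality in $(\rho,S)$. It makes the cost convex in the controls once multiples of Player 2's constraints are added. Proposition 1 gives simple sufficient conditions. By averaging over $G$, we take the $S_k$ to be equivariant. We write $m_k(z)=|M_kz|^2$ with $M_k\succ0$ equivariant.

### D. Problems of Interest

Let $V^\pi(x_0)=\inf_\alpha\sup_\beta J(x_0,\alpha,\beta)$. We address three problems.

- **Exact solution.** Determine $V^\pi$ and a saddle point without a state grid.
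- **Scope.** Identify the symmetries for which the solution is valid.
- **Limits.** Describe the game for vanishing delay and for long horizons.

## III. Riccati Bound and Its Convex Form

In this section the game is $G$-symmetric and satisfies Assumption 1. The action need not be cyclic.

### A. Riccati Recursion with Multipliers

For multipliers $\lambda_j\ge0$, start from $P_N=Q_T$ and set
$$H=L_j+F_j^\top P_{j+1}F_j+\lambda_j\operatorname{diag}(\gamma_2^2I,0,-I),\tag{4}$$
$$P_j=H_{xx}-H_{xw}H_{ww}^{-1}H_{wx},\qquad w=(u,v).\tag{5}$$
Let $\Lambda_k$ be the set of $(\lambda_k,\dots,\lambda_{N-1})$ for which $H_{vv}\prec0$ at every step. Appendix A shows that $H_{ww}$ is then invertible and that $|x|_{P_j}^2=\min_u\max_v|z|_H^2$. Define the *Riccati bound*
$$W_k(x)=\inf_{\lambda\in\Lambda_k}x^\top P_k(\lambda)x,\qquad W_N(x)=|x|_{Q_T}^2.\tag{6}$$

If $u=K_jx$ is the minimizer above, then for all $x$ and $v$,
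$$|z|_{L_j}^2+|F_jz|_{P_{j+1}}^2\le|x|_{P_j}^2+\lambda_j\big(|v|^2-\gamma_2^2|x|^2\big).\tag{7}$$
Summing over $j$, these gains guarantee $J\le|x_0|_{P_0}^2$ against every process that satisfies the *averaged bounds* $\mathbb E|v_j|^2\le\gamma_2^2\,\mathbb E|x_j|^2$.

### B. Semidefinite Form

At stage $j$, define
$$\Theta z=(F_jz,\;M_jz,\;\gamma_2x)=\Theta_xx+\Theta_uu+\Theta_vv,$$
$$D(Y,\tau)=\operatorname{diag}(Y,I,\tau I),\qquad \Omega_j(Y,\tau)=D(Y,\tau)-\tau\Theta_v\Theta_v^\top .$$
Let the columns of $\Pi_j$ be a basis of $\ker\Theta_u^\top$. Consider the following constraints on scalars $\tau_j$ and equivariant matrices $Y_j\succeq0$, for $k\le j<N$:
$$
\begin{gathered}
0\preceq Y_N\preceq(Q_T-S_N)^{-1},\qquad 0\le\tau_j\le1/\rho_j,\qquad \Omega_j(Y_{j+1},\tau_j)\succeq0,\\
\Pi_j^\top\big[\Omega_j(Y_{j+1},\tau_j)-\Theta_xY_j\Theta_x^\top\big]\Pi_j\succeq0 .
\end{gathered}\tag{8}
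$$
Let $\mathcal Y_k$ be the set of matrices $Y_k$ that occur in solutions of (8). For a state $x$ at stage $k$, put
$$\mathcal L(Y,\tau;q,\Xi)=2q^\top\Theta_xx-\operatorname{tr}\big(\Omega_k(Y,\tau)\,\Xi\big).\tag{9}$$
Its arguments range over
$$\mathcal K=\mathcal Y_{k+1}\times[0,1/\rho_k],\qquad \mathcal C=\{(q,\Xi):\Theta_u^\top q=0,\ \Xi\succeq qq^\top\}.$$
The pair $(q,\Xi)$ will supply the first two moments of a random costate.

**Lemma 1 (Convex form).** The set $\Lambda_k$ is nonempty, and $\mathcal Y_k$ is compact and convex. The function $\mathcal L$ has a saddle point on $\mathcal K\times\mathcal C$, and
$$\hat W_k(x):=W_k(x)-|x|_{S_k}^2=\min_{Y\in\mathcal Y_k}\phi(x,Y)=\min_{\mathcal K}\sup_{\mathcal C}\mathcal L .\tag{10}$$

*Proof.* The substitution $Y_j=(P_j-S_j)^{-1}$, $\tau_j=(\lambda_j+\rho_j)^{-1}$ turns the Riccati recursion into (8). See Appendix A. ∎

The last problem in (10) is a semidefinite program with $\mathcal O(N)$ blocks of order $\mathcal O(d+d_1+d_2)$. The pair $(q,\Xi)$ is obtained from its dual variables.

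## IV. Optimal Mixed Strategies

We now turn a saddle point of $\mathcal L$ into a saddle point of the game.

### A. Moment Matching with Fixed Invariants

Cyclicity enters through the following lemma. It realizes prescribed moments while keeping every invariant quadratic form of the first component nonrandom.

**Lemma 2 (Lottery).** Let $G$ act cyclically on $\mathbb R^d$ and orthogonally on $\mathbb R^a$. Let $\bar q=(\bar p,\bar r)\in\mathbb R^d\oplus\mathbb R^a$, and let $Z\succeq0$ be equivariant on this space. There is a random vector $\mathbf q=(\mathbf p,\mathbf r)$ with at most $2a(d+1)$ values such that
$$\mathbb E\mathbf q=\bar q,\qquad\langle\operatorname{Cov}\mathbf q\rangle=Z,\qquad\langle\mathbf p\mathbf p^\top\rangle\ \text{is nonrandom}.\tag{11}$$

*Proof.* We represent the required second moment of $\mathbf p$ by a single vector $w$. We then write $\bar p$ as an average of orthogonal images of $w$ that have the same invariants. The explicit construction is in Appendix B. ∎

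### B. Synthesis of Optimal Strategies

**Algorithm 1 (Actions at stage $k$ and state $x$).** If $x=0$, both players choose $0$. Otherwise:

1. Compute a saddle point $(Y,\tau;\bar q,\Xi)$ of (9), and set $Z=\langle\Xi-\bar q\bar q^\top\rangle$.
2. Player 1 plays the solution $u=u_k^*(x)$ of $\Theta_xx+\Theta_uu=\Omega_k(Y,\tau)\bar q$.
3. Player 2 draws $\mathbf q$ satisfying (11) and plays $\mathbf v^*=\tau\Theta_v^\top\mathbf q$.

### C. Optimality Certification

**Theorem 1 (Game value and optimal strategies).** Let the game be $G$-symmetric with a cyclic action, and let Assumption 1 hold. Then $u_k^*(x)$ is uniquely determined, and
$$\Gamma_\pi=\max_k\sup_{x\ne0}\frac{|u_k^*(x)|}{|x|}<\infty .$$
If $\gamma_1\ge\Gamma_\pi$, Algorithm 1 yields admissible strategies $\alpha^*,\beta^*$ such that
$$J(x_0,\alpha^*,\beta)\le W_0(x_0)\le J(x_0,\alpha,\beta^*)\tag{12}$$
for all $x_0$ and all admissible $\alpha,\beta$, including history-dependent ones. In particular,
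$$V^\pi(x_0)=\inf_{\lambda\in\Lambda_0}x_0^\top P_0(\lambda)x_0 .$$
The right inequality in (12) holds for every $\gamma_1$.

*Proof.* By (11), the same matrix $Y$ is optimal after every outcome of the lottery. Each outcome $2\mathbf p$ is therefore a subgradient of $\hat W_{k+1}$ at the corresponding successor state. Averaging the subgradient inequalities gives a lower bound that does not depend on Player 1's action. See Appendix C. ∎

The proof also gives an exact energy allocation law. Player 2 randomizes only when $\Omega_k(Y,\tau)$ is singular, and spends the whole budget whenever the multiplier $1/\tau-\rho_k$ is positive.

The next result makes the hypotheses easy to check. Let $c_+$ be the least eigenvalue of $R_1$. Let $c_-\ge0$ be the least number with $R_2\preceq c_-I$, $Q\succeq-c_-I$ and $Q_T\succeq-c_-I$. Put
$$\kappa=1+2\|A\|+\|B_1\|^2+\|B_2\|^2+2\gamma_2^2 .$$

**Proposition 1 (Sufficient conditions).**

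(i) For fixed $A,B_1,B_2,\gamma_2,\pi$, Assumption 1 holds whenever $c_-/c_+$ is small enough.

(ii) Let the game have a cyclic symmetry, and suppose that one of the following holds:

- (a) $Q\succ\gamma_2^2\|R_2\|I$ and $Q_T\succeq0$;
- (b) $c_-e^{\kappa(T-t_0)}<c_+$.

Then there are $\delta_*>0$ and $\Gamma<\infty$ such that every pattern with $\bar\pi\le\delta_*$ satisfies Assumption 1 and $\Gamma_\pi\le\Gamma$.

*Proof.* We choose the $S_k$ as multiples of $I$, and bound the costate by convexity. See Appendix D. ∎

**Remark 1 (The regime of [1]).** The closed form in [1] injects variance only when there are $\lambda>0$ and a unit vector $n$ with $\delta B_2^\top PB_2n=(R_2+\lambda I)n$, where $\delta\le\bar\pi$. Its gain $K=(R_2+\lambda I)^{-1}B_2^\top P$ then satisfies $KB_2n=n/\delta$. The capacity condition $\|K\|\le\gamma_2$ therefore forces $\gamma_2\bar\pi\|B_2\|\ge1$. Condition (a) covers the opposite regime of small $\gamma_2$.

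**Remark 2 (Saturation of Player 1).** If $R_2\succ0$, replacing $J$ by $-J$ exchanges the players and preserves the form (1). Theorem 1 thus also solves games in which only the minimizer is saturated, provided the exchanged game satisfies its hypotheses. The lottery is then played by the minimizer.

### D. Necessity of a Spanning Orbit

**Theorem 2 (Sharpness).** Let a compact group $G$ act orthogonally, but not cyclically, on $\mathbb R^d$. There is a $G$-symmetric game with Hurwitz $A$, $B_1=0$ and positive definite weights, together with a pattern $\pi$ and a capacity $\gamma_2$, such that Assumption 1 holds and
$$V^\pi(x_0)<W_0(x_0)\qquad\text{for all }x_0\ne0\text{ and all }\gamma_1 .$$

*Proof.* A long first interval lets Player 2 choose the state freely. The later intervals are arranged so that attaining the Riccati bound requires a state whose orbit spans. See Appendix E. ∎

Together, Theorems 1 and 2 give a dichotomy. *The Riccati formula holds for all $G$-symmetric games with Assumption 1 and sufficiently large $\gamma_1$ if and only if the action is cyclic.* For isotropic motion of order $m$ in $\mathbb R^n$, the condition is exactly $m\le n$.

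### E. Vanishing Delay and Stabilization

For a bounded measurable function $\ell\ge0$, consider the equation $-\dot P=\mathcal R(P,\ell(t))$ with $P(T)=Q_T$, where
$$\mathcal R(P,\ell)=A^\top P+PA+Q-PB_1R_1^{-1}B_1^\top P+PB_2(R_2+\ell I)^{-1}B_2^\top P+\ell\gamma_2^2I .\tag{13}$$
This is the GRDE of [1] with its multiplier left free. Denote its solution by $P^\ell$.

**Theorem 3 (Vanishing delay).** Assume the hypotheses of Proposition 1(ii), $R_2\succ0$ and $\gamma_1\ge\Gamma$. Then
$$\lim_{\bar\pi\to0}V^\pi(x_0)=\inf_\ell\;x_0^\top P^\ell(t_0)x_0 ,$$
where $\ell$ ranges over the functions for which $P^\ell$ exists on $[t_0,T]$.

*Proof.* Convexity of (8) provides nearly optimal multipliers for which (5) is a consistent discretization of (13). See Appendix F. ∎

For the last result, let the sampling period be constant, so that $F_k=F$.

**Corollary 1 (Stabilization).** Let $A,B_1,B_2$ be equivariant for a cyclic action. The following are equivalent.

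(i) For some finite $\gamma_1$, Player 1 has a strategy, possibly randomized and history-dependent, with $\sup_\beta\mathbb E|x_k|^2\to0$ for every $x_0$.

(ii) There are $K$, $P\succ0$ and $\lambda>0$ such that, for all $(x,v)\ne0$,
$$|F(x,Kx,v)|_P^2-|x|_P^2<\lambda\big(|v|^2-\gamma_2^2|x|^2\big).\tag{14}$$

*Proof.* Theorem 1 turns (i) into a periodic solution of a linear matrix inequality, which we average over the period. See Appendix F. ∎

By the bounded real lemma, (ii) says that a static gain stabilizes the sampled plant with $H_\infty$ norm from $v$ to $x$ below $1/\gamma_2$.

## V. Examples

### A. 2-D Double-Integrator Pursuit-Evasion Game

Let $r,w\in\mathbb R^2$ be the relative position and velocity, with $\dot r=w$, $\dot w=u-v$ and isotropic weights. The action of $O(2)$ is cyclic. For the weights used in [1], condition (a) holds when $\gamma_2<\sqrt{10}$. It does not cover the value $\gamma_2=5$ simulated there.

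Suppose that Algorithm 1 returns $Y\succ0$. Let $\bar v=\mathbb E\mathbf v^*$, and suppose that $\sigma^2=\mathbb E|\mathbf v^*-\bar v|^2>0$. Choose a unit vector $n$ orthogonal to $r+\delta_kw/2$, and set
$$a=n^\top\big(w+\delta_k(u_k^*-\bar v)\big),\qquad b=\sqrt{a^2+\delta_k^2\sigma^2}.$$
Then an optimal action of the evader is
$$v=\bar v+\frac{a\mp b}{\delta_k}\,n\qquad\text{with probability }\ \frac12\Big(1\pm\frac ab\Big).$$

To see this, note that the law has mean $\bar v$ and variance $\sigma^2$. Its two successor states satisfy $n^\top w'=\pm b$ and $n^\top r'=\pm\delta_kb/2$, so they are mirror images. By (C1), the vector $\mathbf q=D(Y,\tau)^{-1}\Theta(x,u_k^*,v)$ therefore satisfies (11). The evader breaks left or right, with generally unequal probabilities.

### B. Randomization That Survives Vanishing Delay

Let $x=(\xi^0,\xi)\in\mathbb R^2$, $t_0=0$ and $a>0$. Consider
$$\dot\xi^0=0,\qquad\dot\xi=a\xi+u+v,\qquad J=\mathbb E\Big[\int_0^Tu^2dt+\xi(T)^2\Big],\qquad x_0=(1,0).$$
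Sign changes of the two coordinates give a cyclic symmetry, and condition (b) holds because $c_-=0$. Take $\gamma_1\ge\Gamma$ and a constant delay $\delta$.

**Proposition 2 (Telegraph strategy).** Let $T_*=2+(\ln4)/a$ and $T>T_*$. For small $\delta$, there is a saddle point with the following properties at all steps with $t_k\le T-T_*$.

- The magnitude of Player 2's action is $|v_k|=\gamma_2+\mathcal O(\delta^2)$.
- The sign of $v_0$ is uniform. Given the past, each later step reverses the sign with probability $a\delta/2+\mathcal O(\delta^2)$.
- At the states visited, no pure action of Player 2 is optimal.

*Proof.* Theorem 1 reduces the game to a scalar recursion. See Appendix G. ∎

Thus $v$ approaches a random telegraph signal with switching rate $a/2$. Such signals are a customary model of evasive maneuvers [17]. Here the signal and its rate follow from optimality.

## VI. Conclusions

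Under a convexity condition, a ZSLQDG with one saturated player is solved exactly by an optimized Riccati recursion whenever a symmetry group has a spanning orbit. No other group action guarantees this. The optimal lottery matches the required moments and also fixes the quadratic invariants of the next state. Simultaneous saturation of both players and games without Assumption 1 are not covered by this method.

## Appendix A. Proof of Lemma 1

Throughout the appendices, $\gamma=\gamma_2$.

*Step 1: One stage.* Let $Y\succeq0$, $\tau>0$ and $\Omega=\Omega_j(Y,\tau)\succeq0$. Exchanging the supremum over $v$ with the one defining $\phi$ gives
$$\sup_v\big[\phi(y+\Theta_vv,D)-|v|^2/\tau\big]=\phi(y,\Omega).\tag{A1}$$

Now take any $Y\succ0$ and $\tau>0$, and put $P_{j+1}=S_{j+1}+Y^{-1}$ and $\lambda_j=1/\tau-\rho_j$. By (3) and (4),
$$|z|_H^2-|x|_{S_j}^2=\phi(\Theta z,D)-|v|^2/\tau .$$
Thus $H_{vv}=\Theta_v^\top D^{-1}\Theta_v-I/\tau$, which is negative definite exactly when $\Omega\succ0$.

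Suppose that $\Omega\succ0$. By (A1), the maximum over $v$ is $\phi(\Theta_xx+\Theta_uu,\Omega)$. This form is positive definite in $(x,u)$, because $M_j$ is invertible. Hence $H_{ww}$ is invertible, (5) computes the min-max, and
$$|x|_{P_j-S_j}^2=\min_u\phi(\Theta_xx+\Theta_uu,\Omega)=\max_{\Theta_u^\top q=0}\big(2q^\top\Theta_xx-q^\top\Omega q\big).\tag{A2}$$
In matrix form, $P_j-S_j=\Theta_x^\top\Pi_j(\Pi_j^\top\Omega\Pi_j)^{-1}\Pi_j^\top\Theta_x\succ0$.

Consequently, for $Y_j\succeq0$, the last inequality in (8) is equivalent to $Y_j\preceq(P_j-S_j)^{-1}$. Indeed, both say that $(\Pi_j^\top\Omega\Pi_j)^{-1/2}\Pi_j^\top\Theta_xY_j^{1/2}$ is a contraction.

*Step 2: Strict solutions.* Call a solution of (8) *strict* if all $Y_j$ and all $\Omega_j$ are positive definite. This forces $\tau_j>0$.

Choosing $\lambda_{N-1},\dots,\lambda_k$ large in turn shows that $\Lambda_k\ne\emptyset$. By Step 1, each $\lambda\in\Lambda_k$ gives the strict solution
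$$Y_j(\lambda)=(P_j(\lambda)-S_j)^{-1},\qquad \tau_j=(\lambda_j+\rho_j)^{-1}.$$
Conversely, take a strict solution and set $\lambda_j=1/\tau_j-\rho_j$. Since $\Omega_j$ is monotone in $Y$, backward induction with Step 1 gives
$$\lambda\in\Lambda_k,\qquad Y_j\preceq Y_j(\lambda)\quad\text{for all }j.\tag{A3}$$

The solution set of (8) is closed and convex. Testing its last inequality on vectors $(0,0,s)$ gives $\gamma^2Y_j\preceq\tau_jI$, so the set is compact.

*Step 3: The two minima.* Let $f(Y,\tau)=\sup_{\mathcal C}\mathcal L$. This convex function is infinite unless $\Omega_k\succeq0$. When $\Omega_k\succ0$, it equals the right side of (A2).

For the solution given by $\lambda\in\Lambda_k$, both $\phi(x,Y_k)$ and $f(Y_{k+1},\tau_k)$ equal $|x|^2_{P_k(\lambda)-S_k}$. Hence both minima in (10) are at most $\hat W_k(x)$.

By (A3), both quantities are at least $\hat W_k(x)$ for every strict solution. A proper convex combination of any solution with a strict one is strict. Convexity therefore extends this lower bound to all solutions. Every point of $\mathcal K$ with finite $f$ belongs to a solution, obtained by taking $Y_k=0$. This proves (10). Its first equality also holds, trivially, for $k=N$.

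*Step 4: Saddle point.* The function $\mathcal L$ is continuous and affine in each pair of variables, both sets are convex, and $\mathcal K$ is compact. The minimax theorem [18] gives $\min\sup\mathcal L=\sup\min\mathcal L$.

Evaluating at a strict solution shows that
$$\min_{\mathcal K}\mathcal L\le2|q||\Theta_xx|-c\operatorname{tr}\Xi$$
for some $c>0$. Since $|q|^2\le\operatorname{tr}\Xi$ on the closed set $\mathcal C$, the supremum is attained. ∎

## Appendix B. Proof of Lemma 2

Let $\mathcal M$ be the algebra of equivariant $d\times d$ matrices, and let $\mathcal M'$ be the algebra of matrices commuting with $\mathcal M$. Both are closed under transposition. Choose $e$ with $\langle ee^\top\rangle=I$, and put
$$X=\langle\bar p\bar p^\top\rangle+Z_{pp},\qquad w=X^{1/2}e .$$
Then $\langle ww^\top\rangle=X$. For $M\in\mathcal M$,
$$|M\bar p|^2=\operatorname{tr}\big(M^\top M\langle\bar p\bar p^\top\rangle\big)\le\operatorname{tr}(M^\top MX)=|Mw|^2 .$$
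Hence $C(Mw)=M\bar p$ defines a contraction on the subspace $\mathcal Mw$. Extend it by zero on the orthogonal complement. Both subspaces are $\mathcal M$-invariant, so $C\in\mathcal M'$. Moreover $Cw=\bar p$.

Write $C=O(C^\top C)^{1/2}$ with $O\in\mathcal M'$ orthogonal. To obtain $O$, take a limit point, as $\varepsilon\downarrow0$, of the polar factors of the invertible matrices $C+\varepsilon I$. Let $\theta$ be uniform on $(-1,1)$, and define
$$U=O\,\operatorname{sign}\big((C^\top C)^{1/2}-\theta I\big),\qquad\mathbf p=Uw .$$
Almost surely, $U$ is one of at most $d+1$ orthogonal elements of $\mathcal M'$.

Since $\mathbb E\operatorname{sign}(s-\theta)=s$ for $s\in[0,1]$, we have $\mathbb EU=C$ and $\mathbb E\mathbf p=\bar p$. For $M\in\mathcal M$, we have $\mathbf p^\top M\mathbf p=w^\top Mw$. Thus $\langle\mathbf p\mathbf p^\top\rangle=X$, and so $\langle\operatorname{Cov}\mathbf p\rangle=Z_{pp}$.

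Finally, let $\Sigma=Z_{rr}-Z_{rp}Z_{pp}^\dagger Z_{pr}\succeq0$, where $\dagger$ denotes the pseudoinverse. Independently of $\theta$, draw $\zeta$ uniformly from the columns of $\pm\sqrt a\,\Sigma^{1/2}$. It has mean zero and covariance $\Sigma$. Set
$$\mathbf r=\bar r+Z_{rp}Z_{pp}^\dagger(\mathbf p-\bar p)+\zeta .$$
All coefficient matrices are equivariant, and $Z_{rp}Z_{pp}^\dagger Z_{pp}=Z_{rp}$. Hence (11) holds. ∎

## Appendix C. Proof of Theorem 1

Fix $k$ and $x\ne0$, and use the objects of Algorithm 1. Write $\Omega=\Omega_k(Y,\tau)$ and $D=D(Y,\tau)$. Define
$$
\begin{aligned}
\Psi(z)&=|z|_{L_k}^2+W_{k+1}(F_kz)-|x|_{S_k}^2\\
&=|M_kz|^2+\hat W_{k+1}(F_kz)+\rho_k\big(\gamma^2|x|^2-|v|^2\big).
\end{aligned}
$$

*Step 1: Optimality of $(\bar q,\Xi)$.* We have
$$\mathcal L=2q^\top\Theta_xx-q^\top\Omega q-\operatorname{tr}\big(\Omega(\Xi-qq^\top)\big).$$
Maximality over $\mathcal C$ gives $\Omega\succeq0$, $\operatorname{tr}(\Omega Z)=0$ and $\Omega\bar q-\Theta_xx\in\operatorname{range}\Theta_u$. Thus $u^*=u_k^*(x)$ exists. Since $\Theta_u^\top\bar q=0$, (10) gives
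$$\bar q^\top\Omega\bar q=\bar q^\top\Theta_xx=\hat W_k(x).$$

By (11), $\mathbb E|\mathbf q-\bar q|_\Omega^2=\operatorname{tr}(\Omega Z)=0$. Hence $\Omega\mathbf q=\Omega\bar q$, that is,
$$D\mathbf q=\Theta\mathbf z^*,\qquad \mathbf z^*=(x,u^*,\mathbf v^*).\tag{C1}$$
Split $\mathbf q=(\mathbf p,\mathbf r,\mathbf s)$ according to the three blocks of $D$. Then (C1) reads
$$Y\mathbf p=F_k\mathbf z^*,\qquad \mathbf r=M_k\mathbf z^*,\qquad \tau\mathbf s=\gamma x .$$
In particular $\tau>0$.

*Step 2: Optimality of $(Y,\tau)$.* Let $\eta=\gamma^2|x|^2-\mathbb E|\mathbf v^*|^2$. By (11), $\langle\mathbb E\mathbf q\mathbf q^\top\rangle=\langle\Xi\rangle$. Therefore $(Y,\tau)$ maximizes, over $(Y',\tau')\in\mathcal K$,
$$\operatorname{tr}\big(\Omega_k(Y',\tau')\Xi\big)=\mathbb E\,\mathbf p^\top Y'\mathbf p+\mathbb E|\mathbf r|^2+\tau'\eta/\tau^2 .$$
Maximality in $\tau'$, together with $\tau>0$, gives $\eta\ge0$ and $\rho_k\eta=\eta/\tau$. Thus $\mathbf v^*$ is admissible.

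By the last property in (11), $\mathbf p^\top Y'\mathbf p$ is nonrandom. Hence $\mathbf p^\top Y'\mathbf p\le\mathbf p^\top Y\mathbf p$ holds for *every* outcome and every $Y'\in\mathcal Y_{k+1}$. By (10),
$$\hat W_{k+1}(y)\ge2\mathbf p^\top y-\mathbf p^\top Y\mathbf p\qquad\text{for all }y.\tag{C2}$$

*Step 3: Player 2's guarantee.* Take any $u$, and let $\mathbf z=(x,u,\mathbf v^*)$. Use (C2), the identity $\rho_k\eta=\eta/\tau$, and
$$|M_k\mathbf z|^2\ge2\mathbf r^\top M_k\mathbf z-|\mathbf r|^2,\qquad\gamma^2|x|^2/\tau=2\gamma\,\mathbf s^\top x-\tau|\mathbf s|^2 .$$
They give
$$
\begin{aligned}
\mathbb E\Psi(x,u,\mathbf v^*)&\ge\mathbb E\big[2\mathbf q^\top\Theta\mathbf z-\mathbf q^\top D\mathbf q-|\mathbf v^*|^2/\tau\big]\\
&=2\bar q^\top(\Theta_xx+\Theta_uu)-\mathbb E\,\mathbf q^\top\Omega\mathbf q\\
&=\hat W_k(x).
\end{aligned}\tag{C3}
$$

*Step 4: Player 1's guarantee.* Let $\mathbf v$ be any random action with $\mathbb E|\mathbf v|^2\le\gamma^2|x|^2$. Use $\hat W_{k+1}\le\phi(\cdot,Y)$, $\rho_k\le1/\tau$ and (A1). They give
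$$
\begin{aligned}
\mathbb E\Psi(x,u^*,\mathbf v)&\le\mathbb E\big[\phi(\Omega\bar q+\Theta_v\mathbf v,D)-|\mathbf v|^2/\tau\big]\\
&\le\phi(\Omega\bar q,\Omega)=\hat W_k(x).
\end{aligned}\tag{C4}
$$
At $x=0$, the only admissible $v$ is $0$, and both guarantees are immediate.

*Step 5: The strategies.* By (10), $\hat W_{k+1}$ is convex and nonnegative. For one fixed choice of $\mathbf v^*$, the function $u\mapsto\mathbb E\Psi(x,u,\mathbf v^*)$ is therefore strictly convex. By (C3) and (C4), every possible output $u^*$ minimizes it. Hence $u^*$ is unique.

Taking $\mathbf v=0$ in (C4) gives $|M_k(x,u^*,0)|^2\le\hat W_k(x)\le C|x|^2$. Thus $\Gamma_\pi<\infty$.

The saddle points of (9), together with the atoms and weights of the lotteries allowed by Lemma 2, form a semialgebraic family over $x$ with nonempty fibers. Such a family has a semialgebraic, hence Borel, selection [19, Ch. 6]. This defines the kernels.

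Finally, add $|x|_{S_k}^2$ to (C3) and (C4), apply them conditionally on the history, and sum over $k$. Independence of the draws lets us integrate (C3) over Player 1's action. All terms are integrable by (2). The sum telescopes to (12). The bound $\gamma_1\ge\Gamma_\pi$ is used only for the admissibility of $\alpha^*$. ∎

## Appendix D. Proof of Proposition 1

*Part (i).* There is a constant $c\ge1$, depending only on $A,B_1,B_2,\pi$, such that
$$|z|_{L_k}^2\ge\delta_kc_+|u|^2-c\,c_-|z|^2 .$$
Define $s_N=1$, $b_k=1+s_{k+1}\|F_k\|^2$ and $s_k=(1+\gamma^2)b_k$. With $S_k=-\varepsilon s_kI$ and $\rho_k=\varepsilon b_k$,
$$m_k(z)\ge(\delta_kc_+-\varepsilon b_k)|u|^2+(\varepsilon-c\,c_-)|z|^2 .$$
Take $\varepsilon=c_+\min_k(\delta_k/b_k)$. Assumption 1 holds as soon as $c\,c_-<\varepsilon$.

*Part (ii).* We first find smooth functions $S(t)$ and $\rho(t)>0$, with $S(T)\prec Q_T$, for which the form
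$$|x|_{Q+\dot S}^2+|u|_{R_1}^2-|v|_{R_2}^2+2x^\top S(Ax+B_1u+B_2v)+\rho\big(|v|^2-\gamma^2|x|^2\big)\tag{D1}$$
is positive definite on $[t_0,T]$.

In case (a), take a constant $\rho>\|R_2\|$ with $Q\succ\gamma^2\rho I$, and $S=-\varepsilon I$ with $\varepsilon$ small.

In case (b), let $s(t)=\varepsilon e^{\kappa(T-t)}$, with $\varepsilon$ chosen so that $c_-<s<c_+$ throughout. Take $S=-sI$ and $\rho=2s$. Then (D1) is at least $(s-c_-)(|x|^2+|v|^2)+(c_+-s)|u|^2$.

Set $S_k=S(t_k)$ and $\rho_k=\delta_k\rho(t_k)$. Then $m_k/\delta_k$ differs from (D1) by $\mathcal O(\delta_k)|z|^2$. For small $\bar\pi$, Assumption 1 therefore holds, and $c\delta_kI\preceq M_k^2\preceq C\delta_kI$. Here and below the constants do not depend on $\pi$.

Iterating (C3) with $u=0$ bounds $W_k(x)$ by the cost of the pair $(0,\beta^*)$ from stage $k$. Under this pair, $\mathbb E|x_{j+1}|^2\le(1+C\delta_j)\mathbb E|x_j|^2$. Hence $\hat W_k(x)\le C_1|x|^2$ for all $k$.

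Put $y=\mathbf p/C_1$ in (C2), and use $Y\mathbf p=F_k\mathbf z^*$. This gives $|\mathbf p|\le C_1|F_k\mathbf z^*|$, so
$$|\mathbb E\mathbf p|\le C(|x|+\delta_k|u^*|).$$
The equation $\Theta_u^\top\bar q=0$ says that the $u$-component of $F_k^\top\mathbb E\mathbf p+M_k^2\,\mathbb E\mathbf z^*$ vanishes. The $u$-block of $F_k$ is $\mathcal O(\delta_k)$, and $|\mathbb E\mathbf v^*|\le\gamma|x|$. Thus
$$c\delta_k|u^*|\le C\delta_k(|x|+\delta_k|u^*|).$$
For small $\bar\pi$, this yields $|u^*|\le\Gamma|x|$. ∎

## Appendix E. Proof of Theorem 2

*Step 1: Two equivariant matrices.* By Schur's lemma for real representations [20, Ch. II], the algebra $\mathcal M$ is a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. Transposition corresponds to conjugate transposition. Number the diagonal positions of all blocks by $r=1,2,\dots$.

Let $A\in\mathcal M$ be diagonal, with entry $-r$ in real blocks and $-r+\mathrm i$ in the others. It is Hurwitz. Its entries have pairwise coprime minimal polynomials. Hence $\mathbb R[A]$ contains every diagonal matrix with real entries in the real blocks and complex entries in the others.

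Let $\Sigma\in\mathcal M$ be Hermitian, with all entries above the diagonal of each block equal to $1$, or to $1+\mathrm j$ in quaternionic blocks. Take its diagonal so large that $\Sigma\succ0$. Then
$$\operatorname{span}\{p\Sigma q^\top+q\Sigma p^\top:\ p,q\in\mathbb R[A]\}=\{M\in\mathcal M:M=M^\top\}.\tag{E1}$$
To see this, take $p$ and $q$ with one nonzero entry each. In the quaternionic case, the products $a(1+\mathrm j)\bar b=a\bar b+ab\,\mathrm j$, with $a,b\in\mathbb C$, span $\mathbb H$.

*Step 2: The pattern.* Put $E=\Sigma^{1/2}$ and
$$C_{s,t}=E^{-1}(e^{-At}-e^{-As})E,\qquad\Phi_s=e^{As}E,$$
$$f_{s,t}(y)=|C_{s,t}^\top y|^2\|\Phi_s\|_F^2-|\Phi_sy|^2\|C_{s,t}\|_F^2 .$$
We claim that the quadratic forms $f_{s,t}$, for $s,t\in\mathbb R$, have no common zero $y\ne0$.

Suppose that $y$ is one. For $s\ne t$ we have $C_{s,t}=-C_{t,s}\ne0$. Hence $|\Phi_sy|^2/\|\Phi_s\|_F^2$ is a constant $\nu>0$, and
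$$\operatorname{tr}\big[(yy^\top-\nu I)\,C_{s,t}C_{s,t}^\top\big]=0\qquad\text{for all }s,t .$$
Apply $\partial_s\partial_t$. The matrices $Ae^{-At}$ span $\mathbb R[A]$, so (E1) gives $\langle yy^\top\rangle=\nu I$. The orbit of $y$ then spans $\mathbb R^d$, a contradiction.

The forms depend analytically on $(s,t)$. For every $t'$, those with $t>s>t'$ therefore span the same space as the whole family. We can thus choose, one after another, finitely many disjoint intervals $[s,t]\subset(0,\infty)$ whose forms span that space. Let $0=t_1<\dots<t_N=T$ consist of $0$ and their endpoints.

For $1\le k<N$, write $C_k=C_{t_k,t_{k+1}}$ and $\theta_k=\|\Phi_k\|_F/\|C_k\|_F$, where $\Phi_k=\Phi_{t_k}$. By the claim and compactness of the unit sphere, there is $c>0$ with
$$\sum_{k=1}^{N-1}\big(\theta_k^{1/2}|C_k^\top y|-\theta_k^{-1/2}|\Phi_ky|\big)^2\ge c|y|^2\qquad\text{for all }y.\tag{E2}$$

*Step 3: The game.* Let both control spaces be copies of $\mathbb R^d$. Take $B_1=0$ and $B_2=-AE$. For $k\ge1$, the coordinates $y_k=\Phi_k^{-1}x_k$ satisfy $y_{k+1}=y_k+C_kv_k$. Define $Q_T$ by
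$$|x_N|_{Q_T}^2=|y_N|^2-\gamma\,y_N^\top\Delta y_N,\qquad\Delta=\sum_{k=1}^{N-1}\big(\theta_kC_kC_k^\top+\theta_k^{-1}\Phi_k^\top\Phi_k\big).$$
It is equivariant, and it is positive definite for small $\gamma$.

By homogeneity, assume $|x_0|=1$. Consider $u=0$ and any process $v$ satisfying the averaged bounds. We have
$$y_1=v_0+E^{-1}e^{-At_0}(x_0-Ev_0).$$
Given $\gamma$, choose $t_0$ so negative that $\|y_1-v_0\|_{L^2}\le\gamma^3$ for all such processes.

Then take $R_1=I$ and $Q=R_2=\varepsilon I$. Choose $\varepsilon>0$ so small that Proposition 1(i) applies and the expected running cost of all such processes is at most $\gamma^4$ in absolute value.

Now $\|v_0\|_{L^2}\le\gamma$. For $k\ge1$, both $\|v_k\|_{L^2}$ and $\|y_k-v_0\|_{L^2}$ are $\mathcal O(\gamma^2)$. Expanding the terminal cost gives
$$J=\mathbb E\Big[|v_0|^2+2\sum_{k\ge1}v_0^\top C_kv_k-\gamma\,v_0^\top\Delta v_0\Big]+\mathcal O(\gamma^4).\tag{E3}$$
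The constant depends only on the objects of Step 2.

*Step 4: The gap.* If $v$ is admissible, conditioning on the history in (2) gives
$$\mathbb E\,v_0^\top C_kv_k\le\gamma\,\mathbb E\big[|C_k^\top v_0|\,|\Phi_kv_0|\big]+\mathcal O(\gamma^4).$$
By (E2) and (E3),
$$V^\pi(x_0)\le\gamma^2-c\gamma^3+\mathcal O(\gamma^4).$$

Next let $v_0\sim\mathcal N(0,\gamma^2I/d)$. For $k\ge1$, let $v_k$ be the deterministic nonnegative multiple of $C_k^\top v_0$ that makes the averaged bound tight. Then
$$\mathbb E\,v_0^\top C_kv_k=\frac{\gamma^3}{d}\|C_k\|_F\|\Phi_k\|_F+\mathcal O(\gamma^4).$$
Since $\operatorname{tr}\Delta=2\sum_k\|C_k\|_F\|\Phi_k\|_F$, (E3) gives $J=\gamma^2+\mathcal O(\gamma^4)$.

Because $B_1=0$, the gains in (7) vanish for every $\lambda$. Hence $W_0(x_0)\ge\gamma^2-\mathcal O(\gamma^4)$. For small $\gamma$, this exceeds $V^\pi(x_0)$. ∎

## Appendix F. Proofs of Theorem 3 and Corollary 1

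*Theorem 3.* Use $S$ and $\rho$ from Appendix D. For small $\bar\pi$, Theorem 1 gives $V^\pi=W_0$. Let $W^\circ$ be the infimum in the statement.

Suppose that $P_{k+1}$ and $\lambda_k/\delta_k$ stay in a bounded set. Then $H_{vv}=-\delta_kR_2-\lambda_kI+\mathcal O(\delta_k^2)$ is negative definite for small $\delta_k$. Expanding (5) gives
$$P_k=P_{k+1}+\delta_k\mathcal R(P_{k+1},\lambda_k/\delta_k)+\mathcal O(\delta_k^2).\tag{F1}$$

Let $P^\ell$ exist on $[t_0,T]$, and take $\lambda_k=\int_{t_k}^{t_{k+1}}\ell\,dt$. The step function $\lambda_k/\delta_k$ converges to $\ell$ in $L^1$. By (F1) and Grönwall's inequality, $\lambda\in\Lambda_0$ for small $\bar\pi$, and $P_k-P^\ell(t_k)\to0$ uniformly. Hence $\limsup V^\pi(x_0)\le W^\circ$.

At least one such $\ell$ exists. Let $\ell^\circ(t)=(1+\|Q\|+\|Q_T\|)e^{\kappa(T-t)}$. Then $-\dot\ell^\circ I\succeq\mathcal R(\ell^\circ I,\ell^\circ)$. Setting $v=0$ in (D1) and minimizing over $u$ gives $-\dot S\preceq\mathcal R(S,\ell^\circ)$. A Riccati solution stays between a subsolution and a supersolution that enclose its terminal value [21, Ch. 4]. Thus $P^{\ell^\circ}$ exists on $[t_0,T]$.

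The discretization of $\ell^\circ$ gives a strict solution of (8) with $Y_k^\circ\succeq cI$ and $\tau_k^\circ\ge c/\delta_k$. Fix $\varepsilon\in(0,1)$. Combine this solution, with weight $\varepsilon$, with a solution that minimizes $\phi(x_0,Y_0)$. The result is strict. By (A3), its multipliers satisfy
$$\lambda_k/\delta_k\le C/\varepsilon,\qquad\|P_k(\lambda)\|\le C/\varepsilon,\qquad|x_0|_{P_0(\lambda)}^2\le V^\pi(x_0)+C\varepsilon .$$
Let $\ell$ be the step function $\lambda_k/\delta_k$. By (F1) and Grönwall's inequality, $P^\ell$ exists for small $\bar\pi$, and $\|P^\ell(t_0)-P_0(\lambda)\|\le C_\varepsilon\bar\pi$. Therefore
$$W^\circ\le V^\pi(x_0)+C\varepsilon+C_\varepsilon\bar\pi .$$
Let $\bar\pi\to0$ and then $\varepsilon\to0$. ∎

*Corollary 1.* Under (ii), the feedback $u=Kx$ makes $\mathbb E|x_k|_P^2$ decay geometrically, uniformly in $\beta$. This gives (i).

Assume (i), and take $x_0=e$ with $\langle ee^\top\rangle=I$. Choose $N$ with $\sup_\beta\mathbb E|x_N|^2<1$. Consider the weights $Q=0$, $R_2=0$, $Q_T=I$ and $R_1=\varepsilon I$. Assumption 1 holds because $c_-=0$.

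By (2), the expected control energy is bounded uniformly in $\beta$. For small $\varepsilon$, the right inequality in (12) therefore gives $W_0(e)<1$. Hence some $\lambda\in\Lambda_0$ satisfies
$$\operatorname{tr}P_0=e^\top P_0e<1 .$$
By continuity we may take all $\lambda_k>0$. Then $P_k\succeq\lambda_k\gamma^2I\succ0$ for $k<N$, and $P_0\prec I=P_N$.

Drop the nonnegative running cost from (7), and replace $P_0$ by $I$. The inequality at stage $0$ becomes strict for $(x,v)\ne0$, since $P_0\prec I$ and $H_{vv}\prec0$.

Write $F=[F_x,F_u,F_v]$, and put $X_k=P_k^{-1}$, $\sigma_k=1/\lambda_k$ and $U_k=K_kX_k$. By Schur complements, the inequalities become
$$
\begin{bmatrix}
X_k&0&(F_xX_k+F_uU_k)^\top&\gamma X_k\\
0&\sigma_kI&\sigma_kF_v^\top&0\\
F_xX_k+F_uU_k&\sigma_kF_v&X_{k+1}&0\\
\gamma X_k&0&0&\sigma_kI
\end{bmatrix}\succeq0,
$$
with strict inequality for $k=0$.

Sum over $0\le k<N$. Since $X_0=X_N$, the sums $X,U,\sigma$ satisfy the strict inequality with the same $X$ in both diagonal positions. This is (14) with $P=X^{-1}$, $K=UX^{-1}$ and $\lambda=1/\sigma$. ∎

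## Appendix G. Proof of Proposition 2

Put $\mu=e^{a\delta}$ and $b=(\mu-1)/a$, so that $\xi_{k+1}=\mu\xi_k+b(u_k+v_k)$. Let $g(\xi)=\gamma\sqrt{1+\xi^2}$ and $f_k(\xi)=W_k(1,\xi)$.

*Step 1: A scalar recursion.* The matrices $P_k(\lambda)$ are diagonal and positive semidefinite. By (6), $f_k$ is a concave nondecreasing function of $\xi^2$. If $\mathbb Ev^2\le g^2$, the inequalities of Jensen and Minkowski give
$$\mathbb Ef_{k+1}(y+bv)\le f_{k+1}(|y|+bg),$$
and a pure action attains this bound. By (C3) and (C4),
$$f_k(\xi)=\min_y\Big[\frac{\delta}{b^2}(y-\mu\xi)^2+f_{k+1}\big(|y|+bg(\xi)\big)\Big].$$
By induction, $f_k$ is convex. Being also concave in $\xi^2$, it is differentiable for $\xi\ne0$.

Let $r_k=|\xi_k|$ and $g_k=g(r_k)$, and let $y\ge0$ be the minimizer at $r_k$. Put
$$r_{k+1}=y+bg_k,\qquad s_{k+1}=\tfrac12f_{k+1}'(r_{k+1}),\qquad\theta_k=\mu\delta r_k/b^2,\qquad h_k=\theta_k-\delta y/b^2 .$$
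The first-order condition and, for $r_k>0$, the envelope theorem give
$$h_k=\min(s_{k+1},\theta_k),\qquad r_{k+1}=\mu r_k-\frac{b^2h_k}{\delta}+bg_k,\qquad s_k=\mu h_k+b\,g'(r_k)s_{k+1}.\tag{G1}$$
Since $s_N=r_N$, backward induction also shows that $f_k'>0$ on $(0,\infty)$.

*Step 2: The strategy.* For $\xi_k\ge0$, let Player 2 play $\pm g_k$ with probabilities $(1\pm h_k/s_{k+1})/2$. Use the mirror rule for $\xi_k<0$.

For $\xi_k\ge0$, Player 1's cost against this law is convex in $u$. It is stationary at $u^*=-bh_k/\delta$, where it equals $f_k(r_k)$. The law is therefore optimal. Along the resulting play, all quantities in (G1) are deterministic.

Call step $k$ *mixed* if $\theta_k<s_{k+1}$. At such a step, $y=0$. A pure optimal action would have to be $\pm g_k$ in order to attain $f_k(r_k)$ against $u^*$. Player 1's derivative at $u^*$ would then be $2b(\pm s_{k+1}-h_k)\ne0$, so she could do strictly better. Hence no pure action is optimal at a mixed step.

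*Step 3: Duration of mixing.* Step $0$ is mixed. Let $j$ be the first step that is not, with $j=N$ if there is none. For $k<j$ we have $r_{k+1}=bg_k$. Thus $r_0\le\dots\le r_j=\mathcal O(\delta)$, and
$$\theta_k=\gamma\mu\delta/b+\mathcal O(\delta^2)\qquad(1\le k\le j).\tag{G2}$$

Suppose that $j<N$. Then $r_{j+1}\ge bg_j\ge r_j$. If step $k<N-1$ is not mixed and $r_{k+1}\ge r_k$, then (G1) gives
$$\mu h_{k+1}\le s_{k+1}=h_k\le\theta_k\le\theta_{k+1}.$$
So step $k+1$ is not mixed, $h_{k+1}\le h_k/\mu$, and $r_{k+2}\ge r_{k+1}$. By induction, $h_k\le\theta_je^{-a(t_k-t_j)}$ for $k\ge j$.

For small $\delta$, each step with $t_k-t_j\ge(\ln4)/a$ therefore has $h_k\le bh_k/\delta\le\gamma/2$, and increases $r$ by at least $\gamma\delta/2$. If such steps exist, then $r_N=s_N=h_{N-1}\le\gamma/2$, so there are at most $1/\delta$ of them. Hence
$$T-t_j\le1+\delta+(\ln4)/a .$$
It follows that steps $k$ and $k+1$ are both mixed whenever $t_k\le T-T_*$.

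*Step 4: The switching rate.* At these steps, $|v_k|=g_k=\gamma+\mathcal O(\delta^2)$. Since $h_0=0$, the first sign is uniform.

By Appendix D, the convex functions $f_k$ satisfy $0\le f_k\le C(1+\xi^2)$ uniformly in $\delta$. Thus $s_{k+2}=\mathcal O(1)$. Also $g'(r_{k+1})=\mathcal O(\delta)$. For $k\ge1$, (G1) and (G2) now give $s_{k+1}=\mu\theta_k+\mathcal O(\delta^2)$. Since $\xi_k=bv_{k-1}$, the sign is reversed with probability
$$\frac12\Big(1-\frac{\theta_k}{s_{k+1}}\Big)=\frac{a\delta}{2}+\mathcal O(\delta^2).\qquad∎$$
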